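# Shortlist: Solving the Random Asymmetric Traveling Salesman Problem Exactly in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Traveling salesman instances with independent random costs are a standard test of global reasoning, and neural solvers now find their exact optima surprisingly often. We ask how much computation such an instance requires. For the asymmetric problem on $n$ cities with uniform costs, polynomial-time solvability was established only recently. We determine the complexity up to a constant factor. Our algorithm, Shortlist, finds an optimal tour with probability $1-o(1)$ in time $O(n^2)$, which is linear in the size of the input, and no algorithm can do better. After one pass over the cost matrix, it needs only $n^{3/2+o(1)}$ further operations. It reduces the instance to graphs of polylogarithmic size and extracts from them $n^{1/2+o(1)}$ permutations, one of which is the optimal tour.

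## 1 Introduction

Success on a benchmark is evidence of reasoning only to the extent that the benchmark is hard. Yu et al. (2026) report that FloydNet, whose layers each take cubic time, finds an optimal tour in 99.8% of random non-metric instances of the Traveling Salesman Problem (TSP) with 100 to 200 cities. They regard these instances as the harder case, because no geometry is available to guide the search. Their experiment raises a basic question: what does it cost to solve a TSP with independent costs *exactly*?

For the asymmetric problem (ATSP), the published bounds have improved from $e^{\tilde O(\sqrt n)}$ (Frieze & Sorkin, 2007) to polynomial expected time (arXiv:2612.33861). To our knowledge, no bound close to the input size was known. It remained possible that connectivity, the one global constraint in the problem, costs a large power of $n$.

We show that it costs less than reading the input. The contributions are:

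1. **An optimal algorithm.** Random ATSP is solved exactly in time $O(n^2)$ with high probability (whp), and $\Omega(n^2)$ is necessary.
2. **A short list of candidates.** The optimal tour lies in an efficiently computable list of $n^{1/2+o(1)}$ permutations. The exponent $1/2$ is tight for the information used to build the list.
3. **A rank bound in place of a gap bound.** Bounding the cost of the optimal tour and counting all cheaper permutations loses an uncontrolled constant in the exponent. We instead prove that cheap permutations cannot cluster, so that about $\sqrt n$ of them already give nearly independent chances of being a tour.

FloydNet's benchmark is symmetric and has integer weights. Our theorem concerns its asymmetric, continuous counterpart and does not cover the benchmark itself.

## 2 THE SHORTLIST ALGORITHM

An *assignment* $\sigma$ matches the rows of the cost matrix to its columns and has cost $c(\sigma)$. Matrix entries are *edges*, and the cycles of an assignment are its *subtours*. An assignment *avoids* a subtour if it lacks at least one of its edges. The *distance* between two assignments is the number of rows on which they differ.

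Costs are multiplied by $n$. Put $\ell=\ln n$, $\lambda=\ln\ell$ and $\eta=1/100$. Ignoring integer rounding, the parameters are

$$k=\sqrt n\,\ell^{1/2-3\eta},\qquad L_*=\sqrt n\,\ell^{-3/2-\eta},\qquad N=\sqrt n\,e^{\ell/\lambda^{1/5}},$$
$$\Delta=2\ell^{3/2+13\eta}/\sqrt n,\qquad \Delta^+=2\ell^{2\eta}\Delta,\qquad d=\ell^{10\eta}.$$

Let $K$ be the first $k$ cities. A subtour is *free* if it is disjoint from $K$.

### 2.1 Scanning the Input

Discard all edges of cost above $\ell^8$ and compute the optimal assignment $M^*$. The *initial list* $Q_1,\dots,Q_s$ consists of its free subtours of length at most $L_*$. It is sorted by length, $L_1\le\dots\le L_s$, with ties broken at random.

### 2.2 Breaking the Short Subtours

If $\sigma$ avoids $Q$, let $e(Q,\sigma)$ be the first edge of $Q$, in row order, that $\sigma$ lacks. A *cell* of level $i$ consists of the assignments with prescribed values of $e(Q_1,\sigma),\dots,e(Q_i,\sigma)$.

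Generate the cells level by level. At level $i$, keep those whose minimum cost is within $g_i=\ell^7/L_i$ of the cheapest. At level $s$, keep only those within $\Delta$.

### 2.3 The Kernel: A Polylogarithmic Instance

Let $M(F)$ be the optimal assignment after the edge set $F$ is deleted. For $\sigma$ avoiding a list of subtours, construct $F(\sigma)$ as follows. Start from $F=\varnothing$. While $M(F)$ contains a listed subtour, take the first such $Q$ and add $e(Q,\sigma)$ to $F$. Then $M(F(\sigma))$ avoids the list, and $\sigma$ uses no edge of $F(\sigma)$. For the initial list, $F(\sigma)$ depends only on the cell of $\sigma$.

For each final cell, take the residual digraph of $M(F)$, with potentials given by shortest-path distances to row $n$. Keep the edges of reduced cost at most $\Delta^+$, and among them those on directed cycles. Together with $M(F)$, they form the *kernel*.

The *candidates* are the assignments lying in a final cell and in its kernel. We will show that a kernel consists of isolated edges and $O(\ell^4)$ chains, meaning paths or cycles whose inner vertices have degree two. Rounding the reduced cost of each chain down to a multiple of $n^{-1/2}\ell^{-5}$ gives every candidate a key $\tilde c$ with

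$$c(\sigma)-n^{-1/2}<\tilde c(\sigma)\le c(\sigma).\tag{1}$$

### 2.4 Sampling: The Core Mechanism

For each of the two parities of permutations, start from the initial list and perform at most $d$ rounds:

1. Let $T$ be the $N$ candidates of smallest key that have this parity and avoid the list.
2. Draw $\sigma\in T$ uniformly.
3. If $\sigma$ has no free subtour, stop. Otherwise append all its free subtours to the list.

The *shortlist* is the union of the two final sets $T$. The algorithm outputs its cheapest tour.

## 3 THEORETICAL ANALYSIS OF SHORTLIST

Before scaling, the costs are independent and uniform on $[0,1]$. Arithmetic, comparison and rounding take unit time.

**Theorem 1** (The shortlist contains the optimum)**.** *With probability $1-o(1)$, the optimal tour is among the $2N=n^{1/2+o(1)}$ assignments on the shortlist.*

*Proof Sketch.* Once the short subtours are broken, all competitive assignments lie within distance about $\sqrt{n\log n}$ of one another. Each sample therefore has a fair chance of creating no free subtour, and the rounds end quickly. At a slightly smaller scale, each ball contains only $n^{o(1)}$ members of $T$. Hence $T$ contains far more than $k$ mutually distant assignments without free subtours. For the correct parity, each is a tour with probability $2/k$, and these events are nearly pairwise independent. The full proof is in Appendices A–E. $\square$

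**Theorem 2** (Linear time)**.** *With probability $1-o(1)$, Shortlist outputs an optimal tour after one $O(n^2)$ scan and $n^{3/2+o(1)}$ further operations.*

*Proof Sketch.* Only $n^{o(1)}$ cells survive. Enumeration takes place in graphs of polylogarithmic size, and each shortlisted assignment is tested in time $O(n)$. See Appendix F. $\square$

**Proposition 3** (Optimality)**.** *An algorithm that reads at most $n^2/10$ entries finds an optimal tour with probability $o(1)$.*

*Proof.* The optimal scaled cost is below $1.7n$ whp (Aldous, 2001; Frieze & Sorkin, 2007). So the optimal tour has more than $n/2$ edges of cost at most $4$. Let the algorithm also read the $n$ edges of its output. Each newly read entry is at most $4$ with conditional probability $4/n$. Whp it therefore sees at most $(0.4+o(1))n$ such entries. $\square$

## 4 RELATED WORK

### 4.1 EXACT ALGORITHMS FOR RANDOM ATSP

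Bellmore & Malone (1971) proposed that branching on the subtours of the assignment relaxation takes polynomial expected time. Karp (1979) showed that the relaxation is asymptotically tight. Frieze & Sorkin (2007) bounded its gap by $O(\ell^2/n)$ and derived their subexponential algorithm. Bell & Frieze (2023) state a bound of $e^{\log^{2+o(1)}n}$ whp.

The closest result is the polynomial expected-time algorithm of arXiv:2612.33861. That guarantee averages over all inputs. Ours gives the optimal running time on all but a vanishing fraction of them.

### 4.2 THE STRUCTURE OF RANDOM ASSIGNMENTS

The exponential spacing of the potentials in Lemma 5 is due to Nair, Prabhakar & Sharma (2005). Descriptions of the tight edges as a random tree appear in Bell & Frieze (2023) and, with the matrix-tree theorem, in Mordant (2026). We derive the form we need. The cubic relation between distance and excess cost was predicted by Aldous & Percus (2003).

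Lemma 4 is the isolation argument of Mulmuley, Vazirani & Vazirani (1987). The depth-first search argument in Appendix B.3 comes from Ben-Eliezer, Krivelevich & Sudakov (2012).

## 5 CONCLUSION AND FUTURE WORK

Random ATSP can be solved exactly with asymptotically less work than one layer of Pivotal Attention. The result is asymptotic, and we make no claim about practical running times. Symmetric costs remain open here, because our proof relies on relabeling arrival cities independently of departure cities. Integer weights and linear *expected* time are also left open.

# Appendix

## A SETUP

The letters $C$ and $\kappa$ denote large and small positive constants that may change between lines. We also use

$$t=\ell\lambda^{1/10},\qquad r=\sqrt n\,\ell^{1/2-2\eta},\qquad z=\ell^{11\eta}.$$

**Exponential costs.** We analyze exponential costs of mean $n$. After truncation at $\ell^8$, this law and the scaled uniform law have squared Hellinger distance $O(\ell^{24}/n^3)$. So the two matrices can be coupled to have the same truncation whp.

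By Lemma 5, the exponential matrix has optimal potentials with $u_a+v_b\le2\ell^2$ whp. These are optimal for both matrices, which therefore have the same assignments within $2\ell^7$ of the optimum. In particular, the theorem of Frieze & Sorkin holds for both: whp

$$c(\text{optimal tour})\le c(M^*)+O(\ell^2).\tag{2}$$

**Separating costs from connectivity.** Draw the matrix $\mathbf C=(c_{ab})$ and an independent uniform bijection $\rho$ from columns to rows. Let $c_{ab}$ be the cost of going from city $a$ to city $\rho(b)$. This leaves the distribution unchanged, and the subtours of $\sigma$ are the cycles of $\rho\sigma$.

The algorithm names each column after its row in $M^*$ and measures parity relative to $M^*$. Before the final test, it consults $\rho$ only to find free subtours.

**Cycle counts.** The permutation $\rho M^*$ is uniform and independent of $\mathbf C$. The expected number of tuples of distinct cycles with prescribed lengths is at most the product of the reciprocal lengths. Hence $\mathbb E s^2=O(\ell^2)$, and whp

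$$s\le\ell,\quad\text{and every interval }[L,\ell^{10}L]\text{ contains at most }\lambda^2\text{ of the }L_i.\tag{3}$$

An edge is *$x$-undecided* in a family of assignments if, among the members within $x$ of the cheapest, some use it and some do not.

**Lemma 4.** *Fix all entries except $c_e$, and fix a family. Then $e$ is $x$-undecided with probability at most $2x/n$.*

*Proof.* The best costs with and without $e$ must differ by at most $x$. This confines $c_e$ to an interval of length $2x$. $\square$

## B THE GEOMETRY OF CHEAP ASSIGNMENTS

Identify each column with its row in the optimal assignment, and call the pair a *node*. Entries become directed edges, and assignments become collections of disjoint directed cycles. The *excess* of an assignment over the optimum is the sum of its reduced costs $c_{ab}-u_a-v_b$.

### B.1 THE TREE OF TIGHT EDGES

Let $o$ be the node of row $n$. With the potentials of Section 2.3, the tight edges $a\to p(a)$ form a tree directed to $o$. The other edges between distinct nodes are *arcs*. Number the nodes so that $v_1\ge\dots\ge v_n$.

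**Lemma 5.**

1. *Given $(u,v,o,p)$, arc $(a,b)$ has reduced cost at least $\xi_{ab}$, with equality if $b<a$. The $\xi_{ab}$ are independent exponentials of mean $n$.*
2. *Given $v$, each pair $(o,p)$ has probability at most $n\prod_{a\ne o}P(a,p(a))$, for a stochastic matrix $P$ depending only on $v$.*
3. *With probability $1-e^{-\Omega(\ell^2)}$, all $u_a+v_b\le2\ell^2$, and*

$$P(a,b)\ge\kappa/n\ \ (b\le 2n/3),\qquad \sum_{j=1}^{\beta}P^j(a,b)\le C\beta/n\ \ (\beta\ge\ell^2).\tag{4}$$

*Proof.* Delete row $n$, and consider the transportation problem with row supplies $n$ and column demands $n-1$. Every row has degree at least two in its optimal basis, and hence exactly two by counting edges. The rows therefore form a spanning tree on the columns. Rooting this tree at $b$ gives the optimal matching that omits $b$, whose cost is a constant minus $v_b$.

Conversely, feasible potentials with such a tight tree are determined up to a shift by these matching costs. Rooting at $o=\arg\min_b(c_{nb}-v_b)$ gives the optimal assignment and the map $p$.

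The change of variables from tree costs to potentials is unimodular. The other entries are constrained only by $c_{ab}\ge u_a+v_b$. Memorylessness and $u_a\ge-v_a$ give part 1.

Define

$$\Phi(u)=\frac1n\sum_b(u+v_b)_+,\qquad W_a=\int_{-v_a}^\infty e^{-\Phi(u)}du,\qquad w_a=\sum_bW_{\max(a,b)}=ne^{-\Phi(-v_a)}.$$

The last equality holds because $n\Phi'(u)$ counts the $b$ with $u+v_b>0$. Integrating out a row shows that the tree edge $\{a,b\}$ has weight $W_{\max(a,b)}$.

For $a\ge2$, the vector $(1,\dots,1,1-a,0,\dots,0)$ with $a-1$ ones is an eigenvector of the weighted Laplacian, with eigenvalue $w_a$. By the matrix-tree theorem, the total tree weight is $n^{-1}\prod_{a\ge2}w_a$.

Set $P(a,b)=W_{\max(a,b)}/w_a$. Given $v$, the root is independent of the tree and equals $o$ with probability $W_o/n$. Since $w_1=n$, the pair $(o,p)$ has probability $(nW_o/w_o)\prod_{a\ne o}P(a,p(a))$. This proves part 2.

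The density of $v$ is proportional to $\prod_a w_a$. So the gaps $v_i-v_{i+1}$ are independent exponentials with means $n/(i(n-i))$. With probability $1-e^{-\Omega(\ell^2)}$, we have $v_1-v_n\le\ell^2$ and $\Phi(-v_{2n/3})\le3$, and every row has an entry below $\ell^2$. The bound on $u_a+v_b$ follows.

For $a\le2n/3$ we then have $W_a\ge e^{-3}$ and $w_a\ge e^{-3}n$. For all $a$ we have $aW_a\le w_a\le n\min(1,W_a)$ and $W_a\le\ell^2+1$. These give the first part of (4), and $\max P=O(\ell^2/n)$.

Thus, at each step, the chain $P$ restarts uniformly in $[2n/3]$ with constant probability. That uniform law is at most a constant times the stationary law, which is proportional to $w$ and is $O(1/n)$. Hence $P^j(a,b)\le C/n+Ce^{-\kappa j}\ell^2/n$. $\square$

Call a matrix *good* if it has the following properties, where $\Delta_0=Ct^{3/2}/\sqrt n$.

- **(G1)** All $u_a+v_b\le2\ell^2$, and the tree has depth $O(\sqrt{nt})$. Deleting one edge of the optimum moves the optimum by distance $O(\sqrt{nt})$.
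- **(G2)** The kernel has at most $\ell^4$ arcs, and at most $\sqrt n\,\ell^{O(1)}$ edges outside the optimum. Every assignment of excess at most $\Delta^+$ lies in the kernel, within distance $O(\sqrt n\,\ell^{1/2+5\eta})$ of the optimum.
- **(G3)** Ban any $2\ell$ edges outside the optimum. For $1/L_*\le x\le\ell^{-3}$, at least $\kappa nx$ rows can each be reassigned at excess at most $x$.
- **(G4)** Under any such ban, at least $n$ assignments of each parity have excess at most $\Delta_0$.
- **(G5)** Every family of assignments with excess at most $2\Delta_0$ and diameter at most $2r$ has size $\exp(O(t\lambda^{-1/3}))$.

**Proposition 6.** *The matrix $\mathbf C$ is good with probability at least $1-e^{-t}$.*

The proof occupies B.2 and B.3. By Lemma 5, we may fix $o$ and a $v$ satisfying (4), and choose the parents *independently* according to $P$. This costs a factor $n^2$, so failure probabilities $e^{-2t}$ suffice. A walk along parents then follows the chain $P$ until it meets the root or a previously visited node.

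### B.2 UPPER BOUNDS: (G1), (G2) AND (G5)

Let $U$ be the union of the parent walks from $j$ fixed nodes. We claim that

$$\Pr(|U|>y)\le2e^{-\kappa y^2/n}\qquad(y\ge C\sqrt{jn}).\tag{5}$$

Assume $y\le n$. At most $j$ steps land on visited nodes, and each step is a uniform sample from $[2n/3]$ with constant probability. So the first $y/2$ steps contain $\Omega(y)$ such samples, except with probability $e^{-\Omega(y)}$. If the first half of these samples has at most $j$ repetitions, each later sample repeats with probability $\Omega(y/n)$. Chernoff's bound gives (5).

Taking $j=1$ bounds the depth. Deleting the optimal edge of row $n$ changes the optimum along one tree path. A union bound over which row plays this role proves (G1).

**Closed sets.** For a set $\mathcal A$ of arcs, let $U(\mathcal A)$ be the union of the parent walks from its heads. Call $\mathcal A$ *closed* if all its tails lie in $U(\mathcal A)$. The arcs of an assignment form a closed set and determine the assignment. Unions of closed sets are closed.

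An ordered closed set of $j$ arcs has at most $n^j$ choices of heads and $|U|^j$ choices of tails. Its total reduced cost is at most $X$ with probability at most $(X/n)^j/j!$. Summing over closed sets of size $j$ and reduced cost at most $X$, and using (5),

$$\mathbb E\sum_{\mathcal A}e^{\kappa|U(\mathcal A)|^2/n}\le\frac{X^j(C\sqrt{jn})^j}{(j!)^2}\le\Big(\frac{CX\sqrt n}{j^{3/2}}\Big)^j.\tag{6}$$

Write $\varphi(X)=t+(X\sqrt n)^{2/3}$. The sum of (6) over $j$ is $e^{O(\varphi(X))}$. Apply Markov's inequality first with $X=\kappa j^{3/2}/\sqrt n$ for each $j\ge Ct$, and then for dyadic $X$. Except with probability $e^{-2t}$, every closed set of reduced cost at most $X$ satisfies

$$|\mathcal A|=O(\varphi(X)),\qquad |U(\mathcal A)|=O\big(\sqrt{n\varphi(X)}\big).\tag{7}$$

The $j$ arcs of the kernel form a closed set of reduced cost at most $j\Delta^+$. So (7) gives $j=O(n(\Delta^+)^2)\le\ell^4$, and it also gives the rest of (G2).

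The tree edges of the kernel lie in $U$, which has at most $j$ leaves. Thus, in the kernel viewed as a bipartite graph,

$$\sum_{\text{vertices}}(\deg-2)_+=O(\ell^4).\tag{8}$$

Each directed cycle contains an arc, so there are $O(\ell^4)$ chains.

**Few arcs are crowded.** Put $\beta=\sqrt n\,\ell^{-1/2-\eta}$. The *landmarks* of $U(\mathcal A)$ are its root, its heads and its branch nodes. An arc is *crowded* if its tail is within tree distance $\beta$ of a landmark or of another arc's tail.

Suppose $2w$ arcs are crowded. Two-color a spanning forest of the proximity graph. This yields $w$ arcs whose tails are each near a landmark or near one of the other $j-w$ tails. Once those other tails are chosen, each of the $w$ has only $O(j\beta)$ possible positions. The count (6) therefore gains a factor $2^j(C\beta\sqrt{j/n})^w$.

Take $X=2(\lambda+1)\Delta_0$, so that $\varphi(X)=O(\lambda^{2/3}t)$. For $j=O(\varphi(X))$ we have $\beta\sqrt{j/n}\le\ell^{-\eta+o(1)}$. Except with probability $e^{-2t}$, every closed set of reduced cost at most $X$ thus has $O(\varphi(X)/\lambda)=O(t\lambda^{-1/3})$ crowded arcs.

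**Proof of (G5).** Take members $\sigma_0,\dots,\sigma_\lambda$ of the family, and let $\mathcal A$ be the union of their arcs. The tail of an uncrowded arc lies in the middle of a stretch of $U(\mathcal A)$ with no landmark and no other tail.

An assignment using this arc moves the nodes before the tail and fixes those after it. An assignment not using the arc moves the whole stretch or fixes the whole stretch. So each uncrowded arc on which two members disagree contributes $\Omega(\beta)$ rows of its own to their distance.

The total number of arcs on which some $\sigma_i$ disagrees with $\sigma_0$ is therefore at most

$$w_0=O(t\lambda^{-1/3}+\lambda r/\beta)=O(t\lambda^{-1/3}).$$

Choose $\sigma_1,\dots,\sigma_\lambda$ greedily, each adding as many such arcs as possible. Every member then disagrees with $\sigma_0$ on at most $w_0/\lambda$ further arcs, all in the kernel. The family has at most $2^{w_0}(\ell^4+1)^{w_0/\lambda}=e^{O(w_0)}$ members.

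### B.3 LOWER BOUNDS: (G3) AND (G4)

Let $A$ be the first third of the nodes and $B$ the second third. Fix a *scale* $h\in[t,n/\ell^5]$, and now put $\beta=\alpha\sqrt{n/h}$ for a small constant $\alpha$.

**Handles.** A *handle* is a tree path made of three blocks of $\beta$ nodes, called entry, middle and exit. We require $\kappa\beta$ nodes of $A$ in the entry block and $\kappa\beta$ nodes of $B$ in the exit block.

Run $10h$ walks of $3\beta$ nodes from random nodes of $A$. By (4), each meets the root or a visited node with conditional probability $O(\alpha^2)$, and yields a new handle with probability at least $1/2$. So we obtain $h$ disjoint handles, except with probability $e^{-3h}$.

**Feeding.** A node *feeds* a handle if its parent walk first meets the union of the handles in that handle's entry block. Its *parity* is that of its distance to the middle block. Call a set of at least $h/100$ handles *large*. We claim that every large set is fed by $\kappa n$ nodes of $A$ of each parity.

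Fix the set and the parity. Run $Dh$ test walks of length $\beta/\sqrt D$ from random nodes of $A$, where $D$ is a large constant. In total $O(\sqrt D\,h\beta)$ nodes are visited. So each walk stays on new nodes with conditional probability at least $1/2$.

From a new node, the walk steps to any given entry node in $A$ with probability at least $\kappa/n$. Summing over these nodes and over the steps of the right parity, a test succeeds with conditional probability at least $q=\kappa\alpha^2/\sqrt D$. For large $D$, at least $Dhq/2$ tests succeed, except with probability $e^{-12h}$.

If fewer than $q|A|/4$ nodes were feeders, Markov's inequality would give this many successes with probability at most $1/2$. So the claim fails for this set and parity with probability at most $2e^{-12h}$. A union bound finishes the claim.

**Links.** A *link* from one handle to another is an edge of reduced cost at most $C\sqrt{h/n}$, from an exit node in $B$ of the first to a feeder in $A$ of the second. Its parity is that of the resulting route between the starts of the two middle blocks.

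Take two large sets at scales in $\{h,4h\}$, and a parity. There are $\Omega(h\beta n)$ eligible pairs of nodes. By Lemma 5(1), none is a link with probability at most $e^{-10h}$, for large $C$. Hence any two such sets are joined by links of both parities, except with probability $e^{-3h}$.

Discard a handle if the tail of a banned edge lies on it or feeds it. This removes at most $2\ell=o(h)$ handles at each scale.

**Proof of (G3).** Use the scales $4^ih_0$ with $h_0=\ell^{1+\eta/2}$. At scale $h_0$, the link digraph has a strong component containing half the handles. Otherwise a topological order of the components would give two large sets with no link in one direction.

At each later scale, all but $3\%$ of the handles remain and have links both to and from the set retained at the previous scale. Retain these. Each middle node of a retained handle at scale $h$ lies on a closed walk, and hence on a cycle, of reduced cost

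$$O\big(\sqrt{h/n}+h_0^{3/2}/\sqrt n\big).$$

The second term is $o(1/L_*)$. There are $\Omega(\sqrt{nh})$ such nodes. Take $h$ to be a small multiple of $nx^2$.

**Proof of (G4).** Take $h=t$ and any set $V$ of $h/2$ remaining handles. Run depth-first search on $V$ until the finished and unvisited sets have equal size. No link goes from the first to the second, so neither is large. The stack is a path missing at most $0.02h$ handles of $V$.

Among its first $0.02h$ handles, choose a large set whose positions along the underlying route have equal parity. Do the same among its last $0.02h$. A link between these sets closes a cycle of either desired parity, missing at most $0.06h$ handles of $V$.

Walks feeding different handles are disjoint, so this is a simple cycle of nodes. Its reduced cost is $O(t^{3/2}/\sqrt n)$. There are at least $2^{0.98h}$ choices of $V$, and each cycle arises from at most $2^{0.33h}$ of them. This gives more than $n$ assignments of each parity and completes Proposition 6. $\square$

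## C BREAKING THE SHORT SUBTOURS

Call $\mathbf C-F$ good if some filling of the deleted entries by numbers above $\sqrt n$ is good. By (G1), those entries are irrelevant at polylogarithmic excess, so the properties apply to $\mathbf C-F$ in that range. For fixed $F$ with $|F|\le2\ell$, a random filling exceeds $\sqrt n$ with probability at least $1/2$. Hence

$$\Pr(\mathbf C-F\text{ is not good})\le2e^{-t}.\tag{9}$$

The algorithm chooses $F$ adaptively, and a plain union bound is too expensive. The next lemma handles this.

Fix a parity. For the analysis, halt the run just before its list would cease to consist of disjoint subtours of total length at most $k$, with at most $z$ of them added by sampling.

Let $F_q=\{e_1,\dots,e_q\}$. Call $e_1,\dots,e_m$ *admissible* if $m\le2\ell$ and:

- $e_q\in M(F_{q-1})$ for every $q$;
- the rows of the $e_q$ lie on distinct listed subtours, of lengths $l_q$;
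- $\sum_q\ln(1+l_qy_q)\le t/10$, where $y_q=c(M(F_m))-c(M(F_{q-1}))$.

Prefixes of admissible sequences are admissible.

**Lemma 7.** *Whp, $\mathbf C-F_m$ is good for every admissible sequence.*

*Proof.* Fix $\mathbf C$ and the algorithm's coins. The cyclic row sequences of a list, with their round numbers, determine the successive samples. A list of total length $R\le k$ therefore prescribes $R$ values of $\rho$, and has probability at most $(n-k)^{-R}$.

In the sum over lists, a subtour of given length through a given row has weight at most $1/(n-k)$. An unrestricted subtour has weight at most $H_n=\sum_{L\le n}1/L$. The unrestricted initial subtours are unordered and contribute at most $e^{H_n}$. The choices for sampled subtours contribute at most $(d(m+H_n)+1)^z=n^{o(1)}$. So $m$ given rows lie on distinct listed subtours of given lengths with probability at most $n^2(2/n)^m$.

Now fix the edges $e_q$ and all other entries. Where the first condition holds, $y_q$ depends only on $c_{e_q},\dots,c_{e_m}$ and has slope $-1$ in $c_{e_q}$. The change of variables to $y_1\ge\dots\ge y_m\ge0$ is therefore injective with Jacobian one, and the density is at most $n^{-m}$.

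Bound the indicator of the third condition by $e^{t/5}\prod_q(1+l_qy_q)^{-2}$. Summed over the lengths and integrated over ordered $y$, the product gives at most $H_n^m/m!$. By (9), the failure probability is at most

$$\sum_m n^{2m}\cdot n^2(2/n)^m\cdot n^{-m}e^{t/5}\frac{H_n^m}{m!}\cdot2e^{-t}=n^{O(1)}e^{-4t/5}=o(1).\qquad\square$$

Let $\sigma_i$ be the cheapest assignment avoiding $Q_1,\dots,Q_i$, and put $c_i=c(\sigma_i)$. Let $i_0$ count the initial subtours of length at most $\ell^{-\eta}/\Delta$.

**Lemma 8.** *Whp:*

1. *$c_s+\Delta\le c_i+g_i$ for all $i\ge1$.*
2. *$c_s-c_{i_0}\le\ell^{2\eta}\Delta$.*
3. *If $\sigma$ avoids a prefix of the current list and $c(\sigma)\le c_s+\Delta$, then every matrix met in constructing $F(\sigma)$ for that prefix is good.*

*Proof.* Condition on $\mathbf C$, on lengths satisfying (3), and on $Q_1,\dots,Q_{i-1}$. The rows of $Q_i$ form a uniform subset of the unused rows outside $K$.

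Suppose that $L_i>\ell^4$ and that $\mathbf C-F(\sigma_{i-1})$ is good. Its optimum is $\sigma_{i-1}$. Apply (G3), banning $e(Q_j,\sigma_{i-1})$ for $j<i$. If $Q_i$ contains one of the resulting rows, then $c_i-c_{i-1}\le x$. Since $k+sL_*=o(nx)$,

$$\Pr(c_i-c_{i-1}>x)\le e^{-\kappa L_ix}\qquad(1/L_i\le x\le\ell/L_i).$$

In this case set $\gamma_i=\min(c_i-c_{i-1},\ell/L_i)$, and otherwise set $\gamma_i=0$. The conditional mean of $\gamma_i$ is $O(1/L_i)$, and whp the truncation never takes effect. The cycle counts of Appendix A give

$$\mathbb E\sum_{i\le j}L_i\gamma_j=O(\ell),\qquad \mathbb E\sum_{j>i_0}\gamma_j=O(\ell^\eta\Delta).$$

Whp these sums are at most $t/20$ and $\ell^{2\eta}\Delta$ respectively.

We show by induction that $\gamma_j=c_j-c_{j-1}$ whenever $L_j>\ell^4$. Assume this up to $j$, and construct $F(\sigma)$ for a prefix of $Q_1,\dots,Q_j$, where $c(\sigma)\le c_j+\Delta$. When the construction uses $Q_i$, the current optimum avoids all earlier subtours. The corresponding $y$ is thus at most $c_j+\Delta-c_{i-1}$.

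By (2) and (3), subtours of length at most $\ell^4$ contribute $O(\lambda^3)$ to the admissibility sum. The others contribute at most

$$t/20+\sum_i\ln(1+L_i\Delta)=t/20+O(\lambda^3).$$

So the sequence is admissible. Lemma 7 with $\sigma=\sigma_j$ continues the induction.

Sampled subtours have $y\le\Delta$ and add only $O(z\lambda)$ to the sum. This proves parts 2 and 3. Part 1 follows from (2) if $L_i\le\ell^4$, and from $\gamma_j\le\ell/L_j$ otherwise. $\square$

Let $\Sigma$ be the set of assignments that avoid the initial list and cost at most $c_s+\Delta$. By Lemma 8 and (G2), all of them are candidates.

**Lemma 9.** *Whp, each level keeps $e^{O(\lambda^3)}$ cells. Moreover, $\Sigma$ lies in the kernel $E$ of a single good matrix and has diameter at most $D=C\sqrt n\,\ell^{1/2+5\eta}$. Its members are within distance $\sqrt n\,\ell^{3/2+\eta/2}$ of $M^*$.*

*Proof.* Fix an edge $e$ and all other entries. If $e\in M^*$, then $M^*$ is the cheapest assignment containing $e$, which does not depend on $c_e$. We may therefore apply Lemma 4 to the list defined by that assignment. Given the lengths, the row of $e$ lies on $Q_j$ with probability at most $L_j/(n-k)$.

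For $a>0$, count the pairs $(i,e)$ such that $e$ lies on some $Q_j$ with $L_j\le a/g_i$ and is $g_i$-undecided among the assignments avoiding $Q_1,\dots,Q_i$. Their expected number is $O(a\,\mathbb Es^2)=O(a\ell^2)$.

Take $a=\ell^{-3}$ and $a=\ell^7$. Whp, at each level $i$, the subtours $Q_1,\dots,Q_i$ carry at most $\ell^{10}$ undecided edges, all on subtours longer than $\ell^{-10}L_i$. Among these cheap assignments, $e(Q_j,\sigma)$ is either undecided or the first edge that all of them lack. By (3), there are at most $(\ell^{10}+1)^{\lambda^2}$ cells.

Similarly, a given row lies on a cycle of length at most $L$ with probability at most $L/n$. So, among assignments avoiding the initial list, the expected number of $\Delta$-undecided edges on $Q_1,\dots,Q_{i_0}$ is at most $2\ell^{-\eta}$.

Whp all $\sigma\in\Sigma$ therefore give the same set $F(\sigma)$ for this prefix. By Lemma 8, the resulting matrix is good, and every member of $\Sigma$ has excess at most $\Delta^+$ in it. Now (G2) gives $E$ and $D$. At most $s$ applications of (G1) bound the distance to $M^*$. $\square$

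## D THE SAMPLING ROUNDS

**Lemma 10.** *Whp, for each parity, the sampling stops within $d$ rounds and adds at most $z$ subtours. Its final set $T$ lies in $\Sigma$, and every member is within $2\Delta_0$ of the cheapest assignment avoiding the final list. At least $N/\ell$ members have no free subtour.*

*Proof.* Let $R$ be the set of listed rows. Call the rows in $R$ and the columns in $\rho^{-1}(R)$ *revealed*. A *chord* is an edge of $E$ that joins a revealed row to a revealed column and lies on no listed subtour. We maintain two invariants:

- The listed subtours are disjoint, and there is no chord.
- Each added subtour raises the minimum cost of avoiding the list by at most $x_1=\ell^\eta/L_*$.

Initially there is no chord whp. Indeed, by (2), the edges of $E$ have reduced cost $O(\ell^2)$ in $\mathbf C$, and there are $O(n\ell^2)$ such edges in expectation. One outside $M^*$ has both ends revealed with probability $O(L_*^2/n^2)$.

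We have $zx_1=\Delta/2$. So Lemma 8(3) makes the current cheapest assignment the optimum of a good matrix. Apply (G4), banning one absent edge from each listed subtour. By (1), all of $T$ is within $2\Delta_0$ of that optimum, and hence $T\subseteq\Sigma$. Since there is no chord, no member of $T$ has a subtour inside $R$.

**The conditional law.** Test the possible free subtours of each sample in a fixed order, listing them as they are found. The history reveals the listed subtours and the absence of certain free subtours of $M^*$ and of the samples.

Contract the revealed values of $\rho$, leaving a uniform bijection on $n'=n-|R|$ points. For each of these at most $d+1$ assignments, a possible free subtour is now an event $A$ prescribing $L\ge1$ values. Give it the *mass* $x_A=\Pr(A)e^{Lk/2n}=O(1/n)$. Write $(m)_L$ for the falling factorial. Since $(n'-k)_L/(n')_L\le e^{-Lk/n}$, the events of length $L$ for one assignment have

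$$\text{total mass}\le\frac{e^{-Lk/2n}}{L},\qquad\text{mass through a given row or column}\le\frac{2e^{-Lk/2n}}{n}.\tag{10}$$

We use the local lemma for random bijections (Lu & Székely, 2007). Two events *conflict* if their prescriptions are incompatible. Suppose that $\Pr(A)\le x_A\prod(1-x_B)$ for every $A$, where $B$ ranges over the events conflicting with $A$. Then each $A$ has probability at most $x_A$, conditionally on the absence of any collection of the events.

Here the conflicting mass is at most $8L(d+1)/k$. The hypothesis holds because $k^2\gg nd$. Thus masses bound probabilities given the history.

**Preserving the invariants.** We exclude five kinds of subtour.

1. *Length above $\lambda^2n/k$.* The mass is $O(e^{-\lambda^2/2})$. Excluding these keeps $|R|=O(z\lambda^2n/k)=o(k)$.
2. *An unrevealed row or column joined by $E$ to a revealed vertex.* This includes all subtours entering $R$. By (8) and (10), the mass is $O((|R|+\ell^4)/k)$.
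3. *A chord within the new subtour.* There are at most $\sqrt n\,\ell^{O(1)}$ edges of $E$ outside the sample. Each prescribes two rows, which has mass $O(k^{-2})$.
4. *Length above $L_*$, missing all the rows that (G3) provides* for the current optimum at excess $x_1$, under the same bans as above. There are $\kappa nx_1\gg k$ such rows, so the mass is $O(\ell e^{-\kappa\ell^\eta})$.
5. *Length at most $L_*$.* Such a subtour contains a row where the sample differs from the previous sample, or from $M^*$ in the first round. By Lemma 9, the mass is $O(\ell^{-\eta/2})$ in the first round and $O(DL_*/n)$ in each later one.

Sum the first four bounds over $z+d$ steps, and the fifth over $d$ rounds. The total is $o(1)$. Every other subtour preserves both invariants. By (10), a round has $O(\lambda)$ free subtours longer than $L_*$ in expectation. So whp fewer than $z$ are added.

**Stopping.** After the first round, all free subtours of the previous sample are known. The two contracted samples differ in at most $D$ rows, and a new subtour must contain one of them. These events have total mass at most

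$$\sum_L\min(1/L,\,2D/n)\,e^{-Lk/2n}\le\ln(D/k)+O(1).$$

The round therefore stops with conditional probability at least $\prod_A(1-x_A)=\Omega(k/D)=\Omega(\ell^{-8\eta})$. Whp this happens within $d=\ell^{10\eta}$ rounds.

Finally, if fewer than $N/\ell$ members of $T$ lack free subtours, a uniform draw picks one with probability below $1/\ell$. So stopping at such a $T$ has probability at most $d/\ell=o(1)$. $\square$

## E PROOF OF THEOREM 1

The *trace* of $\sigma$ is the first-return permutation of $\rho\sigma$ on $K$. An assignment is a tour exactly when it has no free subtour and its trace is a $k$-cycle.

**Lemma 11.** *Fix $\sigma,\sigma'$ at distance between $r$ and $\sqrt n\,\ell$. Their traces agree on at most $k\ell^{-\eta/2}$ points, except with probability $e^{-n^{0.4}}$.*

*Proof.* Write $\sigma'=\sigma\zeta$ and $S=K\cup\operatorname{supp}\zeta$. The first-return permutation $\pi$ of $\rho\sigma$ on $S$ is uniform, and that of $\rho\sigma'$ is $\pi\zeta$.

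Follow both from $b\in K$. If $\zeta(b)=b$, their common first step lands in $K$ with probability $k/|S|\le\ell^{-\eta}$. In every other case, the two walks go on to query different arguments of $\pi$.

Within the first $\ell^2$ steps, a new query ends its walk with probability $\Omega(1/\ell)$. It leads to an already queried argument with probability $O(\ell^2/|S|)$. So, with probability $1-o(1/\ell)$, both walks end without a repeated argument, and hence at different points.

The expected number of agreements is thus $O(k\ell^{-\eta})$. A transposition in $\pi$ changes this number by at most four. Azuma's inequality for random permutations bounds the failure probability by $\exp(-\Omega(k^2\ell^{-\eta}/|S|))$. $\square$

Given $\mathbf C$, a member of $\Sigma$ is specified by at most $2\ell$ deleted edges and $\ell^4$ arcs. There are only $e^{\ell^{O(1)}}$ such descriptions. So whp Lemma 11 holds for all pairs in $\Sigma$ at distance at least $r$.

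**Many distant candidates.** Group the final set $T$ according to $F(\sigma)$ for the final list. For a sampled subtour $Q$, the edge $e(Q,\sigma)$ takes $O(\ell^4)$ values, because $E$ has $O(\ell^4)$ chains with two states each. By Lemma 9, there are $e^{O(\lambda^3+z\lambda)}$ groups.

By Lemmas 8 and 10, (G5) applies to each group. A ball of radius $r$ therefore contains at most $\exp(O(\ell/\lambda^{7/30}))$ members of $T$.

Since $7/30>1/5$, greedy selection gives $T'\subseteq T$ with $|T'|/k\to\infty$, whose members have no free subtours and have pairwise distances above $r$.

**Some of them are tours.** Everything so far is unchanged if $\rho$ is replaced by $\tau\rho$, where $\tau$ permutes $K$. Make this replacement with uniform $\tau$. Each trace is multiplied on the left by $\tau$.

For assignments without free subtours, the parity of the trace differs from that of the assignment by a common factor. Condition on the parity of $\tau$, and take the family $T'$ whose traces have the parity of a $k$-cycle. Each of its members is a tour with probability $2/k$.

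Boccara's formula states the following. If $\theta\in S_k$ has cycle lengths $a_i$ and $\omega$ is a uniform $k$-cycle, then

$$\Pr(\omega\theta\text{ is a }k\text{-cycle})=\int_0^1\prod_i\big(x^{a_i}-(x-1)^{a_i}\big)\,dx.$$

A fixed point contributes the factor one. For $a\ge2$, the factor has absolute value at most $(x^2+(1-x)^2)^{a/2}\le e^{-ax(1-x)}$. If $\theta$ is the quotient of two of our traces, it has $o(k)$ fixed points, and the integral is at most $(2+o(1))/k$.

Two members are therefore both tours with probability at most $(1+o(1))(2/k)^2$. By Chebyshev's inequality, $T'$ contains at least two tours whp.

**One of the tours in $T$ is optimal.** Let $H$ be the optimal tour. It avoids the list, lies in $\Sigma$, and has the parity of this $T$. One of the two tours, say $H'$, is at distance at least $r/2$ from $H$.

By Lemma 4, the expected number of $n^{-1/2}$-undecided edges in the family of tours is at most $2\sqrt n=o(r)$. So whp $c(H')>c(H)+n^{-1/2}$. By (1), $\tilde c(H)<\tilde c(H')$, and hence $H\in T$. $\square$

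**Remark.** Any assignment chosen without looking at $\tau$ is a tour with probability at most $1/k$. A shortlist built from this information must therefore have at least $(1-o(1))k=n^{1/2+o(1)}$ members to succeed whp.

## F PROOF OF THEOREM 2

**The relaxation.** Whp the scan leaves $n\ell^{O(1)}$ edges. Round their costs to multiples of $n^{-5}$. By Lemma 4, this preserves $M^*$ whp. The algorithm of Gabow & Tarjan solves an assignment problem with $m$ edges and integer costs at most $W$ in time $O(\sqrt n\,m\log(nW))$.

Return to the exact costs. By (G1), Bellman–Ford finds the potentials in $O(\sqrt{nt})$ passes. Both steps take time $n^{3/2}\ell^{O(1)}$.

**Cells and kernels.** After an edge is forced or deleted, one Dijkstra computation restores optimality in time $n\ell^{O(1)}$. Expanding a cell needs $O(L_*)$ such computations. By Lemma 9, all cells and kernels are built in time $n^{3/2+o(1)}$.

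**Enumeration.** Shorten each chain of a kernel to bounded length by removing four vertices at a time, keeping its rounded weight on one edge. This preserves perfect matchings, keys and relative parities. The resulting graph has polylogarithmic size and polylogarithmic integer weights.

In such a graph, a minimum-weight perfect matching of prescribed parity can be found in randomized polylogarithmic time, as in Björklund, Husfeldt & Kaski (2022). Represent an edge of weight $w$ by $x^w$. Then $(\operatorname{per}\pm\det)/2$ enumerates the matchings of either parity. The permanent over $\mathbb Z_4[x]$ is computable in time polynomial in the dimension and degree (Björklund & Husfeldt, 2019), so these enumerators are available modulo two. Random isolating weights identify a minimum matching, and repetition reduces the error to $n^{-10}$ per call.

To avoid the sampled subtours, try every way of forbidding one edge from each. There are only $O(\ell^4)^z=n^{o(1)}$ inequivalent choices. For each choice and each cell, Lawler's procedure lists the $N$ best solutions with $N\ell^{O(1)}$ calls. Merging these lists and removing duplicates gives $T$. All rounds together take time $n^{1+o(1)}$, including the expansion of the samples.

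**The final test.** Expanding and testing the $2N$ shortlisted assignments takes time $O(nN)=n^{3/2+o(1)}$. By Theorem 1, the cheapest tour among them is optimal whp. $\square$
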